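# POWER LAWS AND A CONVERSE TO THE O.D.E. STABILITY TEST FOR CONSTANT-STEPSIZE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation algorithm with a small constant stepsize $\alpha$ has a bounded second moment when its fluid model is stable. We study the critical order beyond which its moments are unbounded. The updates are uniformly Lipschitz and asymptotically homogeneous on $\mathbb R^d$, $d\ge2$, and the noise is a uniformly mixing Markov chain. No linearity, monotonicity, or contraction is assumed. (i) For noise that is nondegenerate at infinity, the stability test has a converse. The critical order is at least a multiple of $1/\alpha$ if the fluid model is asymptotically stable, is $O(\alpha^{-1/2})$ otherwise, and is $O(1)$ if the fluid model grows exponentially. (ii) If the fluid model is stable and the noise can turn the iterate in every direction, the critical order is $k^*/\alpha+O(\alpha^{-1/2})$. Here $k^*$, assumed finite, is the value of a deterministic control problem. (iii) If, in addition, the noise is independent and density, irreducibility, and rate conditions hold, then every stationary law with unbounded support has an exact multivariate Pareto tail. The results are applied to $Q$-learning with linear function approximation.

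**Key words.** stochastic approximation, fluid model, converse theorem, heavy tails, Hamilton–Jacobi equation, reinforcement learning

**AMS subject classifications.** 62L20, 93E15, 60J05, 60F10

## 1. Introduction.

Consider the recursion

$$X(n+1)=X(n)+\alpha f\big(X(n),W(n+1)\big),\qquad n\ge0, \tag{1.1}$$

in $\mathbb R^d$, where $\alpha>0$ and $\{W(n)\}$ is a noise process with stationary law $\mu$. Put $f_\infty(x,w)=\lim_{r\to\infty}f(rx,w)/r$. The *fluid model* of (1.1) is the ordinary differential equation (ODE)

$$\dot x(t)=h_\infty(x(t)),\qquad h_\infty(x)=\int f_\infty(x,w)\,\mu(dw). \tag{1.2}$$

Borkar and Meyn [6] proved, for martingale difference noise, that asymptotic stability of (1.2) keeps $\mathsf E\|X(n)\|^2$ bounded when $\alpha$ is small. Their test, together with its versions for tapering stepsizes and Markov noise [5], is a standard route to stability in reinforcement learning.

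The test leaves two questions unanswered. The first is what property of a given algorithm is *equivalent* to stability of its fluid model. Boundedness of the second moment is not such a property, just as a queueing network can be stable when its fluid model is not [7]. The second is how likely large errors are once the test has been passed.

Both questions are answered here in terms of the *moment index*

$$\kappa(\alpha)=\sup\Big\{s\ge0:\ \sup_n\mathsf E\|X(n)\|^s<\infty\text{ for every deterministic }(X(0),W(0))\Big\}.$$

For nondegenerate noise, we show that (1.2) is asymptotically stable if and only if $\sqrt\alpha\,\kappa(\alpha)\to\infty$ as $\alpha\downarrow0$. Under a further steering condition,

$$\kappa(\alpha)=k^*/\alpha+O(\alpha^{-1/2}) \tag{1.3}$$

whenever the constant $k^*$ defined in (2.2) is finite. Under the additional hypotheses of section 2.3, a stationary law $\pi$ with unbounded support satisfies $\pi(\|x\|>r)\sim Cr^{-\kappa(\alpha)}$ with $C>0$.

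The argument rests on raising a Lyapunov function to a power of order $1/\alpha$. Suppose that the noise is independent and that $V$ is smooth, positive, and homogeneous of degree one. From a large state $x$, one step multiplies $V^{k/\alpha}$ on average by approximately

$$\mathsf E\exp\big\{k\,\nabla\log V(x)^Tf_\infty(x,W)\big\}.$$

The fluid model gives only the derivative of this expression at $k=0$. The constant $k^*$ is the supremum of those $k$ for which some $V$ keeps the whole expression below one. To prove that higher moments diverge, we use a solution of a Hamilton–Jacobi equation on the sphere to build a function that grows in mean from every direction.

Earlier results on this index mostly concern linear recursions. Srikant and Ying [25] and Durmus et al. [15] bound moments up to an order that increases as $\alpha\downarrow0$, and show that higher moments can be infinite. Exact tails for affine recursions are given by Kesten's theorem [20], which is applied to least squares in [18]. The related theory of moment Lyapunov exponents is developed in [3].

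For nonlinear algorithms, Hodgkinson and Mahoney [19] obtain upper and lower power bounds from the extreme expansion factors of the random maps, but their two exponents need not be close. Agrawal, Maguluri, and Zubeldia [1] give concentration bounds under a contraction hypothesis. Exact nonlinear tails are known on the line [2, 9, 17] and for maps asymptotic to random similarities [24]. Cline and Pu [10] obtain moment conditions for threshold time series from a chain of directions like the one in section 2.3. In the present paper the limiting maps are themselves nonlinear and multidimensional, and the first two theorems allow noise with finitely many values. Unlike those in [23], the heavy tails are not inherited from the data.

Section 2 states the results, and section 3 applies them to $Q$-learning. The proofs of the general results occupy section 4.

## 2. Main results.

Throughout, $d\ge2$, the norm is Euclidean, $S$ is the unit sphere, and $\hat x=x/\|x\|$. The following two assumptions are always in force.

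**(A1)** The function $f$ is measurable, and for some $L<\infty$ and all $x,y,w$,

$$\|f(x,w)-f(y,w)\|\le L\|x-y\|,\qquad \|f(0,w)\|\le L.$$

For each $x$, $f(rx,w)/r\to f_\infty(x,w)$ as $r\to\infty$, uniformly in $w$.

**(A2)** The sequence $\{W(n)\}$ is a Markov chain with kernel $P$ and invariant probability $\mu$. For some $\ell\ge1$ and $c_0>0$,

$$c_0\,\mu\le P^\ell(w,\cdot)\le c_0^{-1}\mu\qquad\text{for all }w.$$

Assumption (A2) covers independent and identically distributed (i.i.d.) noise and finite irreducible aperiodic chains. We always take $\alpha L\le1/2$. A *stationary law* is an invariant probability for $(X(n),W(n))$, and its support means that of its first marginal.

Define

$$H(x,p)=\lim_{n\to\infty}\frac1n\log\mathsf E\exp\sum_{i=1}^np^Tf_\infty(x,W(i)).$$

This is the usual Hamiltonian of large deviations theory for stochastic approximation [14], formed from $f_\infty$. By Lemma 4.1 it exists and is smooth and convex in $p$. We have $H(x,0)=0$ and $\nabla_pH(x,0)=h_\infty(x)$. The matrix $\Sigma(x)=\nabla^2_pH(x,0)$ is the asymptotic covariance of $f_\infty(x,W(n))$.

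With $\nabla u$ denoting the gradient along $S$, set

$$\bar H(k)=\inf_{u\in C^\infty(S)}\ \max_{\theta\in S}H\big(\theta,k\theta+\nabla u(\theta)\big), \tag{2.1}$$

$$k^*=\sup\{k>0:\bar H(k)<0\}\in[0,\infty], \tag{2.2}$$

where $\sup\emptyset=0$. The function $\bar H$ is convex. Evaluating at a critical point of $u$ for the lower bound, and taking $u=0$ for the upper bound, gives

$$\min_{\theta\in S} H(\theta,k\theta)\le\bar H(k)\le\max_{\theta\in S} H(\theta,k\theta). \tag{2.3}$$

Thus $\bar H(0)=0$, and $\bar H<0$ on $(0,k^*)$.

Two further conditions will be imposed where indicated. Their labels abbreviate "nondegeneracy" and "steering."

**(ND)** $\Sigma(\theta)$ is positive definite for each $\theta\in S$.

**(ST)** For each $\theta\in S$ and each nonzero $p\perp\theta$, there is a $t>0$ with $H(\theta,tp)>0$.

For i.i.d. noise, (ST) says that $p^Tf_\infty(\theta,W)>0$ with positive probability. For a finite chain, it says that this quantity has a positive sum around some cycle of the transition graph.

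### 2.1. Stability and its converse.

The growth rate of the fluid model is

$$\gamma=\lim_{t\to\infty}\frac1t\log\max_{\|x(0)\|=1}\|x(t)\|,$$

which exists by submultiplicativity. By homogeneity, (1.2) is asymptotically stable exactly when $\gamma<0$ [6, Lemma 4.1].

**THEOREM 2.1.** *Assume* (A1) *and* (A2).

(i) *We have $k^*>0$ if and only if $\gamma<0$. Moreover, $\liminf_{\alpha\downarrow0}\alpha\kappa(\alpha)\ge k^*$.*

(ii) *If $\gamma\ge0$ and* (ND) *holds, there is a $b<\infty$ such that, for all sufficiently small $\alpha$,*

$$\kappa(\alpha)\le\frac{b}{\gamma+\sqrt\alpha}.$$

*Consequently, under* (ND), *the fluid model is asymptotically stable if and only if $\sqrt\alpha\,\kappa(\alpha)\to\infty$ as $\alpha\downarrow0$.*

The scale $\alpha^{-1/2}$ cannot be lowered. Identify $\mathbb R^2$ with $\mathbb C$ and let

$$f(x,w)=\big(w_1+iw_2-|\sin(\arg x)|\big)x, \tag{2.4}$$

where the noise is i.i.d. and $w_1,w_2$ are independent symmetric signs. Both (ND) and (ST) hold. Every real $x$ is an equilibrium of the fluid model, and $\gamma=0$. We show in section 4.2 that $\kappa(\alpha)$ is nevertheless of exact order $\alpha^{-1/2}$. Hence even boundedness of each fixed moment for small $\alpha$ does not imply fluid stability.

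### 2.2. The value of the index.

Under (ST), the lower bound in Theorem 2.1 (i) is sharp.

**THEOREM 2.2.** *Assume* (A1), (A2), (ST), *and $0<k^*<\infty$. There is a $b<\infty$ such that the following hold for all sufficiently small $\alpha$, with*

$$s_\pm=k^*/\alpha\pm b/\sqrt\alpha .$$

(i) *The moment $\mathsf E\|X(n)\|^{s_-}$ is bounded in $n$ for each initial condition, whereas $\mathsf E\|X(n)\|^{s_+}\to\infty$ whenever $\|X(0)\|$ is sufficiently large. In particular, $s_-\le\kappa(\alpha)\le s_+$.*

(ii) *For each stationary law $\pi$ with unbounded support, there are $C_1,C_2\in(0,\infty)$, depending on $\alpha$ and $\pi$, such that*

$$C_1r^{-s_+}\le\pi(\|x\|>r)\le C_2r^{-s_-},\qquad r\ge1.$$

Together, the two theorems give (1.3) under (ND) and (ST) for every finite value of $k^*$, including zero.

The constant $k^*$ is the least cost per unit of logarithmic growth at which the noise can drive the fluid model outward. To state this precisely, let

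$$I(x,v)=\sup_p\{p^Tv-H(x,p)\}\ge0 .$$

This cost vanishes at the fluid velocity $v=h_\infty(x)$.

**PROPOSITION 2.3.** *Assume* (A1), (A2), (ST), *and $\gamma<0$. Then*

$$k^*=\inf\ \frac1{\log\lambda}\int_0^TI\big(z(t),\dot z(t)\big)\,dt,$$

*where the infimum is over $T>0$, $\lambda>1$, and Lipschitz paths in $\mathbb R^d\setminus\{0\}$ with $z(T)=\lambda z(0)$.*

### 2.3. Exact tails.

Now fix $\alpha$, and let $Y(n)$ follow (1.1) with $f_\infty$ in place of $f$. We impose the following condition.

**(AC)** The noise is i.i.d., and:

(a) for some $m$, the law of $Y(m)$ given $Y(0)=\theta\in S$ is absolutely continuous and depends continuously on $\theta$ in total variation;

(b) from every nonzero state, $Y$ enters every nonempty open cone with positive probability;

(c) $\sup_w\|f(x,w)-f_\infty(x,w)\|=O(\|x\|^{1-\varepsilon})$ as $\|x\|\to\infty$, for some $\varepsilon\in(0,1]$.

For $z\in\mathbb C$ and a function $\varphi$ on $S$, define

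$$Q_z\varphi(\theta)=\mathsf E\big[\|Y(1)\|^z\varphi(\hat Y(1))\mid Y(0)=\theta\big].$$

**THEOREM 2.4.** *Assume* (A1) *and* (AC). *For real $s$, the limit*

$$\rho(s)=\lim_{n\to\infty}\big(\mathsf E\|Y(n)\|^s\big)^{1/n}$$

*exists and does not depend on $Y(0)\ne0$. Suppose that $\rho$ takes values both below and above one on $(0,\infty)$. Then:*

(i) *The index $\kappa=\kappa(\alpha)$ is the unique positive root of $\rho(s)=1$, and there is a unique probability $\nu$ on $S$ with $\nu Q_\kappa=\nu$.*

(ii) *Stationary laws exist. For each one with unbounded support, there is a $C\in(0,\infty)$ such that*

$$\lim_{r\to\infty}r^{\kappa}\int_{\|x\|>r}\varphi(\hat x)\,d\pi=C\int_S\varphi\,d\nu$$

*for every continuous function $\varphi$ on $S$.*

Under the assumptions of Theorem 2.2, the hypothesis on $\rho$ holds for all small $\alpha$, since the proof of that theorem gives $\rho(s_-)<1<\rho(s_+)$.

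## 3. Reinforcement learning.

In $Q$-learning with linear function approximation, a sample is a tuple $W=(c,\phi,\psi_1,\dots,\psi_J)$. Here $c$ is a cost, $\phi\in\mathbb R^d$ is the feature vector of the current state and action, and $\psi_j$ is that of the next state and action $j$. For a discount factor $\beta\in(0,1)$, the algorithm is (1.1) with

$$f(x,W)=\phi\Big[c+\beta\min_j\psi_j^Tx-\phi^Tx\Big]. \tag{3.1}$$

Bounded data give (A1), and $f_\infty$ is obtained by deleting $c$. The minimum survives the scaling, so the limiting recursion remains nonlinear.

### 3.1. Finite decision processes.

Assumption (A2) holds when transitions are drawn independently from a fixed data set. It also holds along one trajectory of a fixed training policy, provided the chain of transitions is irreducible and aperiodic. A single repeatable transition can make $k^*$ finite.

**PROPOSITION 3.1.** *Suppose that* (A2) *holds and that some sample $w$ satisfies*

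$$q=P(w,\{w\})>0,\qquad \lambda=\beta\max_j\psi_j^T\phi-\|\phi\|^2>0.$$

*Then $k^*\le\lambda^{-1}\log(1/q)$.*

*Proof.* At $\theta=-\phi/\|\phi\|$ we have $f_\infty(\theta,w)=\lambda\theta$. Retaining only the noise path that repeats $w$ gives

$$H(\theta,k\theta+p)\ge k\lambda+\log q,\qquad p\perp\theta.$$

Hence $\bar H(k)\ge k\lambda+\log q$. □

Here is a model in which all the hypotheses of Theorem 2.2 hold. Choose unit vectors $v_1,\dots,v_N$ such that every unit vector makes an angle less than $\pi/4$ with one of them. There are two actions, chosen with equal probability, and $\beta>1/2$.

- At a restart state $o$, both features are zero. The process moves to a state $*$ with probability $\epsilon$, and otherwise uniformly to one of $o,1,\dots,N$.
- At state $i$, both features equal $v_i$, and the process returns to $o$.
- At state $*$, the features are $v_1$ and $2v_1$. The process stays or returns to $o$ with equal probability.

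Around the cycle $o\to i\to o$, the sum of $p^Tf_\infty(\theta,\cdot)$ is $-(p^Tv_i)(\theta^Tv_i)$. For a unit vector $p\perp\theta$, this is positive when $v_i$ is within $\pi/4$ of the direction of $\theta-p$. Thus (ST) holds.

For any unit vector $p$, the sum is nonzero for some $i$: replace $p$ by $-p$ if necessary so that $p^T\theta\ge0$, and use the direction of $\theta+p$. The sum on the loop at $o$ is zero. The asymptotic variance for a finite chain vanishes only if all cycles have the same average, so (ND) holds.

Finally, $\theta^Th_\infty(\theta)\le-a\sum_i(v_i^T\theta)^2+O(\epsilon)$ with $a>0$ independent of small $\epsilon$. For small $\epsilon$ the fluid model is therefore stable, and Proposition 3.1 gives

$$0<k^*\le\frac{\log4}{2\beta-1}.$$

The algorithm passes the test of [6], yet its moment index is finite at every small stepsize.

### 3.2. Continuous data.

**PROPOSITION 3.2.** *Let the samples in* (3.1) *be i.i.d. and bounded, with a joint density that is positive almost everywhere near the origin. Suppose that the fluid model is asymptotically stable. Then $0<k^*<\infty$ and* (1.3) *holds. For every sufficiently small $\alpha$, stationary laws exist, and each has the Pareto tail of Theorem* 2.4.

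*Proof.* Fix $x\ne0$, and take $c=0$ and $\psi_j=a\hat x$ for a small $a>0$. The map $\phi\mapsto\phi(\beta a-\phi^T\hat x)$ has derivative $\beta a$ times the identity at zero. Hence the supports of both $f(x,W)$ and $f_\infty(x,W)$ contain the ball of radius $\delta\|x\|$ about zero, for some $\delta>0$ independent of $x$.

This gives (ST), and (2.3) then gives $k^*<\infty$. Chaining small steps gives (AC)(b). It also shows that a stationary law has full support, since $f(0,W)\ne0$ almost surely. Condition (AC)(c) is immediate.

For (AC)(a), condition on the $\psi_j$ and put $g(\theta)=\beta\min_j\psi_j^T\theta$. The polynomial map $\phi\mapsto\phi(g(\theta)-\phi^T\theta)$ has coefficients continuous in $\theta$. Its Jacobian determinant is

$$(g(\theta)-\phi^T\theta)^{d-1}(g(\theta)-2\phi^T\theta),$$

which is nonzero almost everywhere. Approximate the conditional density of $\phi$ in $L^1$ by continuous densities compactly supported away from the zeros of this determinant. The change of variables formula then shows that the image law is absolutely continuous and is continuous in total variation. Integrating over the $\psi_j$ gives (AC)(a) with $m=1$. Now apply Theorems 2.1, 2.2, and 2.4. □

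If the joint law of the features is also invariant under simultaneous rotation, the two bounds in (2.3) agree. Then, for any $\theta\in S$, $k^*$ is the positive root of the scalar equation

$$\mathsf E\exp\Big\{k\,\phi^T\theta\,\big(\beta\min_j\psi_j^T\theta-\phi^T\theta\big)\Big\}=1.$$

## 4. Derivations.

Let $\mathcal P$ and $\mathcal P_\infty$ be the transition operators of $(X,W)$ and $(Y,W)$. The letter $b$ denotes a finite constant that may change between occurrences. It is independent of $\alpha$, except in Lemma 4.3 and section 4.4.

Assumption (A1) and equicontinuity imply that $f_\infty$ is $L$-Lipschitz and positively homogeneous, and that

$$\sup_w\|f(x,w)-f_\infty(x,w)\|=o(\|x\|),\qquad \|x\|\to\infty. \tag{4.1}$$

### 4.1. Test functions.

We first record the standard solution of the multiplicative Poisson equation.

**LEMMA 4.1.** *The limit $H$ exists, and there is a function $\chi(x,p,w)$ such that*

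$$\int P(w,dw')\,e^{p^Tf_\infty(x,w')+\chi(x,p,w')}=e^{H(x,p)+\chi(x,p,w)}. \tag{4.2}$$

*Uniformly in $w$, both $H$ and $\chi$ are locally Lipschitz in $(x,p)$ and smooth in $p$, with jointly continuous $p$-derivatives. Both are invariant under $(x,p)\mapsto(rx,p/r)$, $r>0$, and*

$$|\chi(x,p,w)|\le b(1+\|x\|\,\|p\|). \tag{4.3}$$

*The function $H(x,\cdot)$ is convex and $L\|x\|$-Lipschitz.*

*Proof.* For bounded measurable $g$, let $T_g\chi=\log P(e^{g+\chi})$. This map acts on bounded functions modulo constants, normed by their oscillation. The positive kernel underlying $T_g^\ell$ lies between $c_0e^{-\ell\|g\|_\infty}\mu$ and $c_0^{-1}e^{\ell\|g\|_\infty}\mu$.

Birkhoff's theorem [4] states that a positive operator whose image has projective diameter $\Delta$ contracts the projective metric by the factor $\tanh(\Delta/4)$. Thus $T_g^\ell$ is a strict contraction, uniformly for $g$ in bounded sets. Its unique fixed point is also fixed by $T_g$, and has oscillation at most $2\ell\|g\|_\infty+2\log(1/c_0)$. Normalize it by $\mu(\chi)=0$. It is Lipschitz in $g$ on bounded sets, and smooth in $g$ by the implicit function theorem.

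Take $g=p^Tf_\infty(x,\cdot)$. Iterating the fixed point equation identifies the constant $T_g\chi-\chi$ with $H(x,p)$. Convexity and the Lipschitz bound follow from the limit defining $H$. □

For a differentiable function $U$, put

$$\mathcal E_U(x,w)=\exp\big\{U(x)/\alpha+\chi(x,\nabla U(x),w)\big\}.$$

The correction by $\chi$ is an instance of the perturbed test function method [16].

**LEMMA 4.2.** *Let $1/2\le\|x\|\le2$. Suppose that $U$ is $C^2$ within distance $2\alpha L$ of $x$, and that $\|\nabla U\|\le K_0$ and $\|\nabla^2U\|\le M$ there, where $M\ge1$. Then*

$$\mathcal P_\infty\mathcal E_U(x,w)=\mathcal E_U(x,w)\exp\big\{H(x,\nabla U(x))+O(\alpha M)\big\}.$$

*The implied constant depends only on $K_0$ and the model.*

*Proof.* Put $p=\nabla U(x)$ and $x'=x+\alpha f_\infty(x,w')$. Uniformly in $w'$,

$$U(x')/\alpha=U(x)/\alpha+p^Tf_\infty(x,w')+O(\alpha M),$$

$$\chi(x',\nabla U(x'),w')=\chi(x,p,w')+O(\alpha M).$$

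Exponentiate and use (4.2). □

Call $\Psi(x,w)$ a *test function of degree $s>0$* if it is positively homogeneous of degree $s$ in $x$, is continuous in $x$ uniformly in $w$, and is bounded above and away from zero for $x\in S$ and all $w$.

**LEMMA 4.3.** *Fix $\alpha$, and let $\Psi$ be a test function of degree $s$.*

(i) *If $\mathcal P_\infty\Psi\le\lambda\Psi$ with $\lambda<1$, then $\mathsf E\|X(n)\|^s$ is bounded for each initial condition. Every stationary law has a finite moment of order $s$.*

(ii) *If $\mathcal P_\infty\Psi\ge\lambda\Psi$ with $\lambda>1$, then $\mathsf E\|X(n)\|^s\to\infty$ for all large $\|X(0)\|$. Every stationary law with unbounded support satisfies $\inf_{r\ge1}r^s\pi(\|x\|>r)>0$.*

*Proof.* By (4.1), $\mathcal P\Psi-\mathcal P_\infty\Psi=o(\|x\|^s)$ uniformly in $w$. Choose $\lambda_1$ strictly between $\lambda$ and one.

(i) We have $\mathcal P\Psi\le\lambda_1\Psi+b$, and hence $\mathcal P^n\Psi\le\lambda_1^n\Psi+b$. For a stationary law it follows that

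$$\pi(\Psi\wedge N)\le\pi\big((\lambda_1^n\Psi+b)\wedge N\big).$$

Let $n\to\infty$ and then $N\to\infty$.

(ii) Choose $R>0$ so that $\mathcal P\Psi\ge\lambda_1\Psi$ on $\{\Psi>R\}$. Then $\psi=(\Psi-R)_+$ satisfies $\mathcal P\psi\ge\lambda_1\psi$ everywhere, which proves the first assertion.

For $r\ge1$, one step from $\{\|x\|\le r\}$ ends in $\{\|x\|\le2r\}$, where $\psi\le br^s$. Applying stationarity to the bounded function $\psi\wedge br^s$ gives

$$0\ge(\lambda_1-1)\int_{\|x\|\le r}\psi\,d\pi-br^s\pi(\|x\|>r).$$

The integral is nondecreasing in $r$, and is eventually positive because the support is unbounded. □

We also need a smoothing fact.

**LEMMA 4.4.** *Let $G(\theta,p)$ be continuous and convex in $p$. If $u$ is Lipschitz on $S$ and $G(\theta,\nabla u)\le a$ almost everywhere, then for each $\delta>0$ there is a smooth $\tilde u$ with $G(\theta,\nabla\tilde u)\le a+\delta$ everywhere.*

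*Proof.* Let $\tilde u(\theta)$ be the average of $u(O\theta)$ against a smooth density on the rotation group concentrated near the identity. Its gradient is the average of $O^T\nabla u(O\theta)$. Apply Jensen's inequality and the uniform continuity of $G$ on compact sets. □

### 4.2. Stability and its converse.

*Proof of Theorem* 2.1 (i). Convexity gives $H(\theta,p)\ge p^Th_\infty(\theta)$. If $\bar H(k)<0$ for some $k>0$, then $\|x\|^ke^{u(\hat x)}$, for a suitable $u$, decays exponentially along (1.2). Hence $\gamma<0$.

Conversely, suppose that $\gamma<0$. Choose $T$ such that $\|x(T)\|\le\|x(0)\|/2$ for all solutions, and let $V(x(0))=\int_0^T\|x(t)\|\,dt$. This function is Lipschitz, homogeneous of degree one, and positive on $S$. It satisfies $\nabla V^Th_\infty\le-\|x\|/2$ almost everywhere. Applying Lemma 4.4 to $\log V$ on $S$ yields a smooth $u$ and a $\delta>0$ with

$$(\theta+\nabla u(\theta))^Th_\infty(\theta)\le-\delta.$$

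Therefore $\bar H(k)\le-\delta k+O(k^2)$ as $k\downarrow0$, and $k^*>0$.

Finally, let $0<k<k^*$, and choose $u$ making the maximum in (2.1) negative. For $U(x)=k\log\|x\|+u(\hat x)$, the function $\mathcal E_U$ is a test function of degree $k/\alpha$. By Lemmas 4.2 and 4.3 (i), $\kappa(\alpha)\ge k/\alpha$ for all small $\alpha$. □

*Proof of Theorem* 2.1 (ii). We show that the algorithm follows a slightly accelerated fluid trajectory for time $t$ with probability at least a multiple of $e^{-bt}$, where $b$ does not depend on $\alpha$.

*Step 1: the trajectory.* Some solution of (1.2) satisfies $\|x(0)\|=1$ and $\|x(t)\|\ge e^{\gamma t}$ for all $t\ge0$. Otherwise, compactness of $S$ would give a $\delta>0$ and finitely many positive times $t_j$ such that every solution satisfies

$$\|x(t_j)\|\le e^{(\gamma-\delta)t_j}\|x(0)\|$$

for some $j$. Concatenating these intervals would make the growth rate at most $\gamma-\delta$.

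For a large $R$ to be chosen, put $z(t)=Re^{\sqrt\alpha\,t}x(t)$ and $z_n=z(\alpha n)$. By homogeneity, $\dot z=h_\infty(z)+\sqrt\alpha\,z$.

*Step 2: one step near the trajectory.* For $K\ge2$, define

$$U_z(x)=-\frac{K\|x-z\|^2}{2\|z\|^2},\qquad \Phi_n=\mathcal E_{U_{z_n}},\qquad p=p_n(x)=-\frac{K(x-z_n)}{\|z_n\|}.$$

Suppose that $\|p\|\le1$. In estimating $\mathcal P_\infty\Phi_{n+1}/\Phi_n$, scale invariance allows us to take $\|z_n\|=1$. Then $1/2\le\|x\|\le3/2$, and

$$z_{n+1}=z_n+\alpha v+O(\alpha^2),\qquad v=h_\infty(z_n)+\sqrt\alpha\,z_n.$$

Taylor expansion in $z$ gives

$$\frac{U_{z_{n+1}}(x)-U_{z_n}(x)}\alpha=-p^Tv+O\big(\|p\|^2/K+K\alpha\big),\qquad \nabla U_{z_{n+1}}(x)=p+O(K\alpha).$$

By Lemmas 4.1 and 4.2,

$$\log\frac{\mathcal P_\infty\Phi_{n+1}}{\Phi_n}(x,w)=H(x,p)-p^Tv+O\big(\|p\|^2/K+K\alpha\big).$$

The implied constants do not depend on $K$ as long as $K\alpha$ is small.

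By (ND), continuity of $\nabla_p^2H$, and convexity, there is an $a>0$ such that

$$H(x,p)\ge p^Th_\infty(x)+3a\|p\|^2$$

for $1/2\le\|x\|\le2$ and $\|p\|\le1$. Moreover,

$$|p^T(h_\infty(x)-v)|\le L\|p\|^2/K+a\|p\|^2+\alpha/(4a).$$

Fix $K$ so large that the terms of order $\|p\|^2/K$ total at most $a\|p\|^2$. The logarithm above is then at least $a\|p\|^2-b\alpha$.

For fixed $\alpha$, (4.1) allows us to choose $R$ so large that replacing $\mathcal P_\infty$ by $\mathcal P$ changes this logarithm by at most $\alpha$. One choice works for all $n$, since $\|z_n\|\ge R$. Thus, with $b_1>0$ independent of $\alpha$,

$$\mathcal P\Phi_{n+1}\ge\Phi_n\exp\{a\|p\|^2-b_1\alpha\}\qquad\text{when }\|p\|\le1. \tag{4.4}$$

*Step 3: localization.* By (4.3), for all $x$ and $w$,

$$\log\Phi_n=-\frac{\|p\|^2}{2K\alpha}+O(1+\|p\|^2).$$

Hence there is an $\eta>0$ such that, for all small $\alpha$, we have $\Phi_n\ge2\eta$ when $a\|p\|^2\le b_1\alpha$, and $\Phi_n\le\eta$ when $\|p\|\ge1$. Put $\psi_n=(\Phi_n-\eta)_+$. We claim that

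$$\mathcal P\psi_{n+1}\ge(1-2b_1\alpha)\psi_n .$$

Only points with $\psi_n>0$ need checking, and (4.4) applies at these points. If $a\|p\|^2\ge b_1\alpha$, then $\mathcal P\psi_{n+1}\ge\Phi_n-\eta=\psi_n$. Otherwise $\Phi_n\le2\psi_n$, and

$$\mathcal P\psi_{n+1}\ge(1-b_1\alpha)\Phi_n-\eta\ge(1-2b_1\alpha)\psi_n.$$

The functions $\psi_n$ are uniformly bounded and vanish unless $\|x\|\ge\|z_n\|/2$. Starting from $X(0)=z_0$, we obtain, for some $C>0$,

$$\mathsf P\Big(\|X(n)\|\ge\tfrac12Re^{(\gamma+\sqrt\alpha)\alpha n}\Big)\ge Ce^{-3b_1\alpha n}.$$

The moment of order $s$ therefore diverges whenever $s(\gamma+\sqrt\alpha)>3b_1$. □

*The example* (2.4). Only the lower bound on $\kappa(\alpha)$ remains to be proved. Let $\sqrt\alpha\,y\in[-\pi/2,\pi/2)$ be $\arg x$ modulo $\pi$. Choose a smooth compactly supported $\zeta$ with $\zeta''=-1$ on $[-1,1]$, and put

$$\Psi(x)=\|x\|^{a/\sqrt\alpha}\exp\{a^{3/2}\zeta(y)\}.$$

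One step changes $\log\Psi$ by

$$a\sqrt\alpha\,\big(w_1-|\sin(\arg x)|\big)+a^{3/2}\big(\sqrt\alpha\,\zeta'(y)w_2+\alpha\zeta''(y)/2\big)+O(\alpha^{3/2}).$$

Since $|\sin(\arg x)|\ge\sqrt\alpha\,|y|/2$ and $\cosh t\le e^{t^2/2}$,

$$\log\frac{\mathcal P_\infty\Psi}{\Psi}\le\frac\alpha2\Big[a^2+a^3\zeta'(y)^2+a^{3/2}\zeta''(y)-a|y|\Big]+O(\alpha^{3/2}).$$

For a small fixed $a>0$, the bracket is bounded above by a negative constant: its third term dominates when $|y|\le1$, and its fourth when $|y|>1$. Lemma 4.3 gives $\kappa(\alpha)\ge a/\sqrt\alpha$ for small $\alpha$. □

### 4.3. The value of the index.

Assume (ST). The ratio $H(\theta,tp)/t$ is nondecreasing in $t>0$, so compactness gives a $\delta>0$ with

$$H(\theta,p)\ge\delta\|p\|-b,\qquad \theta\in S,\quad p\perp\theta. \tag{4.5}$$

We use the solvability of the cell problem, due to Lions, Papanicolaou, and Varadhan; see [13] for the following form. *If a Hamiltonian $G$ on a compact connected manifold is continuous, convex in $p$, and uniformly coercive in $p$, then $G(\theta,\nabla v)=c$ has a Lipschitz viscosity solution for some constant $c$.*

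Apply this on $S$ to $G(\theta,p)=H(\theta,k\theta-p)$, and set $u=-v$. For every $C^1$ function $\varphi$ on $S$,

$$\begin{aligned}H(y,ky+\nabla\varphi(y))&\ge c&&\text{at a maximum }y\text{ of }u-\varphi,\\ H(y,ky+\nabla\varphi(y))&\le c&&\text{at a minimum }y\text{ of }u-\varphi.\end{aligned} \tag{4.6}$$

The first line implies $\bar H(k)\ge c$. Also, $H(\theta,k\theta+\nabla u)=c$ almost everywhere, so Lemma 4.4 gives $\bar H(k)\le c$. Thus $c=\bar H(k)$. By (2.3) and (4.5), the Lipschitz constant of $u$ is bounded when $k$ is bounded.

The next lemma combines the corrector $\chi$ with the quadratic penalization used by Crandall and Lions [12] for monotone schemes.

**LEMMA 4.5.** *Assume* (ST), *and let $k$ range over a compact subset of $(0,\infty)$. There is a $b_2<\infty$ such that, for all small $\alpha$, there are test functions $\Psi^\pm$ of degree $k/\alpha$ satisfying*

$$\mathcal P_\infty\Psi^+\le e^{\bar H(k)+b_2\sqrt\alpha}\,\Psi^+,\qquad \mathcal P_\infty\Psi^-\ge e^{\bar H(k)-b_2\sqrt\alpha}\,\Psi^-.$$

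*Proof.* Put $\epsilon=\sqrt\alpha$. For $y\in S$, let

$$U_y^\pm(x)=k\log\|x\|+u(y)\pm\frac{\|\hat x-y\|^2}{2\epsilon},$$

and define

$$\Psi^+=\min_{y\in S}\mathcal E_{U^+_y},\qquad \Psi^-=\max_{y\in S}\mathcal E_{U^-_y}.$$

These are test functions of degree $k/\alpha$ by Lemma 4.1. Write $\Pi_\theta$ for the orthogonal projection onto $\theta^\perp$. At $\theta\in S$,

$$p^\pm(y):=\nabla U_y^\pm(\theta)=k\theta\pm\Pi_\theta(\theta-y)/\epsilon .$$

Fix $(\theta,w)$, and let $y$ attain the maximum defining $\Psi^-(\theta,w)$. Compare $y$ with the candidate $\theta$. The Lipschitz bound on $u$ and (4.3) give

$$\frac{\|\theta-y\|^2}{2\epsilon}\le b\|\theta-y\|+b\alpha\Big(1+\frac{\|\theta-y\|}\epsilon\Big).$$

Hence $\|\theta-y\|\le b\epsilon$, and $p^-(y)$ is bounded. Lemma 4.2 applies with $M=b/\epsilon$. Since $\Psi^-\ge\mathcal E_{U_y^-}$, with equality at $(\theta,w)$,

$$\mathcal P_\infty\Psi^-(\theta,w)\ge\Psi^-(\theta,w)\exp\{H(\theta,p^-(y))-b\epsilon\}. \tag{4.7}$$

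The same point $y$ maximizes $u-\varphi$, where $\varphi$ is the smooth function

$$\varphi(y')=\frac{\|\theta-y'\|^2}{2\epsilon}-\alpha\chi\big(\theta,p^-(y'),w\big).$$

Its gradient at $y$ is $\Pi_y(y-\theta)/\epsilon+O(\alpha/\epsilon)$. Since $\Pi_y-\Pi_\theta=O(\epsilon)$,

$$ky+\nabla\varphi(y)=p^-(y)+O(\epsilon).$$

The first line of (4.6) and the local Lipschitz property of $H$ now give $H(\theta,p^-(y))\ge\bar H(k)-b\epsilon$. Substitution in (4.7) proves the inequality for $\Psi^-$ on $S$, and homogeneity extends it to all $x$.

For $\Psi^+$, the minimizing $y$ again satisfies $\|\theta-y\|\le b\epsilon$. It minimizes $u-\varphi$ for

$$\varphi(y')=-\frac{\|\theta-y'\|^2}{2\epsilon}-\alpha\chi\big(\theta,p^+(y'),w\big).$$

The second line of (4.6) gives $H(\theta,p^+(y))\le\bar H(k)+b\epsilon$. Lemma 4.2 and the inequality $\Psi^+\le\mathcal E_{U_y^+}$ complete the proof. □

*Proof of Theorem* 2.2. The finite convex function $\bar H$ is negative on $(0,k^*)$ and zero at $k^*$. Put $a=-2\bar H(k^*/2)/k^*>0$. By convexity,

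$$\bar H(k^*-t)\le-at,\qquad \bar H(k^*+t)\ge at,\qquad 0\le t\le k^*/2.$$

Take $t=(b_2+1)\sqrt\alpha/a$, with $b_2$ from Lemma 4.5 for the interval $[k^*/2,3k^*/2]$. Apply Lemma 4.3 (i) to $\Psi^+$ at $k^*-t$, and Lemma 4.3 (ii) to $\Psi^-$ at $k^*+t$. The upper tail bound follows from Markov's inequality. □

*Proof of Proposition* 2.3. We follow the usual argument for Mañé's critical value [11]. Denote the infimum by $k_1$.

If $0<k<k^*$, there is a smooth $U=k\log\|x\|+u(\hat x)$ with $H(x,\nabla U)\le0$. Along every path, $I(z,\dot z)\ge\frac d{dt}U(z)$. Hence $k_1\ge k$, and so $k_1\ge k^*$.

Conversely, take a finite $k\in(0,k_1]$, and put

$$\mathcal J(z)=\int_0^TI(z,\dot z)\,dt-k\log\frac{\|z(T)\|}{\|z(0)\|}.$$

This functional is invariant under scaling of $z$. It is nonnegative on paths that end on their initial ray.

Any two rays at angle $t$ are joined by a path with $|\mathcal J|\le bt$. To see this, traverse a geodesic $\theta(\cdot)$ at speed $\delta/2$. Let $p$ be the minimizer of least norm of $H(\theta,p)-p^T\dot\theta$ over $p\perp\theta$. It is measurable in time, and bounded by (4.5). Then $\nabla_pH(\theta,p)=\dot\theta+\xi\theta$ with $|\xi|\le L$. The path $z=\exp(\int\xi)\,\theta$ has the bounded running cost $I=p^T\dot\theta-H(\theta,p)$.

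Let $u(\theta)$ be the infimum of $\mathcal J$ over paths from a fixed ray to the ray through $\theta$. The preceding facts show that $u$ is finite and Lipschitz. The function $U=k\log\|x\|+u(\hat x)$ satisfies

$$U(z(T))-U(z(0))\le\int_0^TI(z,\dot z)\,dt.$$

At a point $x$ where $U$ is differentiable, put $p=\nabla U(x)$ and apply this inequality to a solution of $\dot z=\nabla_pH(z,p)$ starting at $x$. Along that solution $I=p^T\dot z-H(z,p)$, so letting $T\downarrow0$ gives $H(x,p)\le0$. Lemma 4.4 yields $\bar H(k)\le0$. Since $k^*>0$, convexity implies $k\le k^*$. □

### 4.4. Exact tails.

Assume (AC), and let $B$ be the space of complex functions on $S$ that are Hölder continuous with exponent $1/2$. For $\theta\in S$, the next state $Y(1)$ is uniformly Lipschitz in $\theta$ and has norm in $[1/2,3/2]$. Therefore $Q_z$ is an entire family of bounded operators on $B$, and each $Q_z$ is bounded on Lipschitz functions.

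**LEMMA 4.6.** *The operator $Q_z^m$ is compact on $B$. For real $s$, the limit $\rho(s)$ exists and is an eigenvalue of $Q_s$, with a strictly positive eigenfunction $e_s\in B$ and a left eigenvector $\nu_s$ that is a probability measure.*

*Proof.* Let $\omega(t)\ge t$ be a modulus of continuity for the laws in (AC)(a). For $0<\delta\le1$, each $\varphi$ in the unit ball of $B$ is the sum of a function of Lipschitz norm at most $b\delta^{-1/2}$ and a function of supremum norm at most $b\delta^{1/2}$. Hence, for $t=\|\theta-\theta'\|$,

$$|Q_z^m\varphi(\theta)-Q_z^m\varphi(\theta')|\le b\big(t\delta^{-1/2}+\omega(t)\delta^{1/2}\big).$$

The choice $\delta=t/\omega(t)$ gives the common modulus $b\sqrt{t\,\omega(t)}=o(\sqrt t)$. Compactness in $B$ follows from the Arzelà–Ascoli theorem.

By the Krein–Rutman theorem [22], if a compact operator preserves a total cone and has positive spectral radius, then that radius is an eigenvalue with nonnegative right and left eigenvectors. This applies to $Q_s^m$, because $Q_s1$ is bounded away from zero. Write its radius as $\varrho^m$. Applying $\sum_{j<m}\varrho^{-j}Q_s^j$ to the two eigenvectors gives eigenvectors $e_s,\nu_s$ of $Q_s$ with eigenvalue $\varrho$.

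A positive functional on $B$ extends to a finite measure, which we normalize. By (AC)(b), $e_s$ cannot vanish anywhere. Comparing $e_s$ with the constant function shows that $(Q_s^n1)^{1/n}\to\varrho$, so $\rho(s)=\varrho$. □

By Hölder's inequality, $\log\rho$ is convex, and $\rho(0)=1$. Under the hypothesis of Theorem 2.4, there is thus a unique $\kappa>0$ with $\rho(\kappa)=1$. We have $\rho<1$ on $(0,\kappa)$ and $\rho>1$ on $(\kappa,\infty)$. Write $e=e_\kappa$ and $\nu=\nu_\kappa$, normalized so that $\nu(e)=1$.

**LEMMA 4.7.** *The operator $(1-Q_z)^{-1}$ is holomorphic near every $z\ne\kappa$ with $0<\operatorname{Re}z\le\kappa$. At $\kappa$ it has a simple pole, with principal part*

$$\varphi\mapsto\frac{\nu(\varphi)\,e}{\rho'(\kappa)(\kappa-z)}.$$

*Moreover, $\nu$ is the only probability fixed by $Q_\kappa$.*

*Proof.* Since a power of $Q_z$ is compact, $1-Q_z$ is invertible whenever it is injective. Suppose that $Q_{s+it}\varphi=\varphi\ne0$. Then $|\varphi|\le Q_s^n|\varphi|$ for all $n$, which is impossible for $0<s<\kappa$.

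Let $s=\kappa$. The set on which $|\varphi|/e$ is maximal is closed, and the chain of directions cannot leave it. By (AC)(b) it is all of $S$, so we may take $|\varphi|=e$. Equality in the triangle inequality then shows that

$$F(x)=\|x\|^{it}\varphi(\hat x)/e(\hat x)$$

is almost surely constant along $Y$. If $t\ne0$, a level set of $F$ meets each ray in a countable set and hence has Lebesgue measure zero. This contradicts (AC)(a). If $t=0$, then (AC)(b) makes $F$ constant, so $\varphi$ is a multiple of $e$.

The equation $(Q_\kappa-1)\varphi=e$ has no solution, as is seen by applying $\nu$. Thus one is an isolated, algebraically simple eigenvalue of $Q_\kappa$, which proves the uniqueness of $\nu$. This eigenvalue and its projection continue analytically near $\kappa$. For real $s$ near $\kappa$ the continued eigenfunction is positive, so the continued eigenvalue is $\rho(s)$. Convexity gives $\rho'(\kappa)>0$, and the form of the pole follows. □

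We shall use two classical results [21]. Let $A$ be nondecreasing on $[1,\infty)$, and let $D_A(\zeta)=\int r^{-\zeta}\,dA(r)$.

- *Landau's theorem.* A finite abscissa of convergence of $D_A$ is a singular point of $D_A$.
- *The Wiener–Ikehara theorem.* If $D_A$ converges for $\operatorname{Re}\zeta>1$ and $D_A(\zeta)-a/(\zeta-1)$ extends continuously to $\operatorname{Re}\zeta\ge1$, then $A(r)/r\to a$.

The use of Landau's theorem to prove positivity of a tail constant appears in [8, 24].

*Proof of Theorem* 2.4. For $s>0$, the test function $\Psi(x)=\|x\|^se_s(\hat x)$ satisfies $\mathcal P_\infty\Psi=\rho(s)\Psi$. Lemma 4.3 therefore gives $\kappa(\alpha)=\kappa$, which together with Lemma 4.7 proves (i). The chain $X$ is Feller and has a bounded moment of positive order, so it has a stationary law.

Let $\pi$ be a stationary law with unbounded support. By Lemma 4.3, its moments of positive order are finite below $\kappa$ and infinite above $\kappa$. For $\varphi\in B$ and $\operatorname{Re}z>0$, put $\varphi_z(x)=\|x\|^z\varphi(\hat x)$, with $\varphi_z(0)=0$. Define

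$$M(z)\varphi=\pi(\varphi_z),\qquad D(z)\varphi=\pi(\mathcal P\varphi_z-\mathcal P_\infty\varphi_z)$$

wherever these integrals converge. Stationarity gives

$$M(z)(1-Q_z)=D(z),\qquad 0<\operatorname{Re}z<\kappa.$$

By (AC)(c), the next states under $\mathcal P$ and $\mathcal P_\infty$ differ by a relative error $O(\|x\|^{-\varepsilon})$ for large $x$. Hence, locally uniformly in $z$,

$$|\mathcal P\varphi_z(x)-\mathcal P_\infty\varphi_z(x)|\le b\|\varphi\|_B(1+\|x\|)^{\operatorname{Re}z-\varepsilon/2}.$$

It follows that $D$ is holomorphic, with values in the dual of $B$, on the larger strip $0<\operatorname{Re}z<\kappa+\varepsilon/2$. By Lemma 4.7,

$$M(z)\varphi-\frac{a\,\nu(\varphi)}{\kappa-z},\qquad\text{where } a=\frac{D(\kappa)e}{\rho'(\kappa)},$$

extends holomorphically across the line $\operatorname{Re}z=\kappa$. The contribution of $\{\|x\|\le1\}$ to $M(z)$ is holomorphic for $\operatorname{Re}z>0$ and may be discarded.

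If $a=0$, Landau's theorem with $\varphi=1$ gives a finite moment of order greater than $\kappa$, a contradiction. Since $M(s)1>0$ for real $s\in(0,\kappa)$, we conclude that $a>0$.

For $\varphi\ge0$ in $B$, apply the Wiener–Ikehara theorem, with $z=\kappa+1-\zeta$, to

$$A(r)=\int_{1<\|x\|\le r}\|x\|^{\kappa+1}\varphi(\hat x)\,d\pi .$$

It gives $A(r)/r\to a\nu(\varphi)$. Integration by parts now yields

$$r^\kappa\int_{\|x\|>r}\varphi(\hat x)\,d\pi=r^\kappa\int_{(r,\infty)}t^{-\kappa-1}\,dA(t)\ \longrightarrow\ \frac a\kappa\,\nu(\varphi).$$

Linearity and uniform approximation extend this limit to all continuous $\varphi$. □
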